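# Exactly White Functionals of Noisy Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuturi, Vert and d'Aspremont proposed to monitor a dynamical system through white functionals, namely functions of the current state whose successive values resemble white noise. We ask whether the resemblance can be exact. For a stationary scalar system $Z_{t+1}=F(Z_t)+\varepsilon_t$, with Gaussian noise and a continuous non-constant map $F$, we prove a dichotomy. If $F$ is affine, every functional has positive autocorrelation at lag two. If $F$ is not affine, then for every $L$ and every law on a finite set there is a functional whose values at any $L+1$ consecutive times are exactly independent with that law. In higher dimension such functionals exist unless the complex continuation of $F$ is single-valued and injective outside hypersurfaces. We also determine, in every dimension, how many autocorrelations can be cancelled in an affine system.

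## 1 Introduction

An anomaly detector is easiest to calibrate when its scores are independent under normal operation. Such scores are usually obtained by comparing each observation with its conditional law given the past [1]. Cuturi, Vert and d'Aspremont [2] proposed instead to look for a *white functional*, a function $\alpha$ of the current state alone such that $\alpha(Z_t)$ is close to white noise. They estimate $\alpha$ in a reproducing kernel Hilbert space by minimizing its autocorrelation factor [3] or its predictability [4], both of which serve as proxies for independence.

This leaves open whether the ideal can be attained. Approximate whiteness is easy to achieve, since the remote decimal digits of any process with a joint density are nearly independent. Exact whiteness can nevertheless be impossible, as it is for a scalar Gaussian autoregression. The exact constructions that we know of [5, 6, 7] rely on a null vector of a transition matrix or operator. A system such as
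$$Z_{t+1}=\tfrac12 Z_t+\tfrac1{10}\sin Z_t+\varepsilon_t \tag{1}$$
has no bounded null vector, in either direction of time.

Our main contribution is to show that nonlinearity alone is enough. For (1), and for every other nonlinear scalar system with Gaussian noise, there is a set of states $E$ such that the events $\{Z_t\in E\}$ in any window of a prescribed length are exactly independent, with any prescribed probability.

The proof rests on the following observation. If two states have the same image under $F$, a balanced contrast between them is uncorrelated with the whole future. The map in (1) is injective on $\mathbb R$, but it is not injective on $\mathbb C$. Gaussian noise makes all joint densities entire functions of the states and their images, so a contrast between two *complex* states can be approximated by real functionals. A transversality argument then turns approximate solutions into exact ones.

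Section 2 states the main results. Section 3 extends the mixed moments of the process to complex states, and Section 4 constructs the functionals. Section 5 discusses related work. Section 6 gives examples and treats some systems left out by the main theorem.

## 2 Criteria for exact whiteness

Throughout, $Z$ is a stationary process in $\mathbb R^d$ satisfying
$$Z_{t+1}=F(Z_t)+\varepsilon_t,$$
where $\varepsilon_t$ is standard Gaussian and independent of $(Z_s)_{s\le t}$. Any nondegenerate noise covariance reduces to this one by a linear change of variables. We assume that **$F$ is continuous and its range has non-empty interior**. For $d=1$ the second condition says that $F$ is not constant. We write $p$ for the density of $Z_t$, which is positive.

**Definition 1 (Exact whiteness).** *A real function $\alpha\in L^2(p)$ of positive variance is white to order $L$ if $\operatorname{corr}(\alpha(Z_0),\alpha(Z_k))=0$ for $1\le k\le L$.*

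Call a subset of $\mathbb C^d$ *thin* if some nonzero entire function vanishes on it, and *thick* otherwise. Finite sets and finite unions of thin sets are thin. A subset of $\mathbb R^d$ with non-empty interior, such as the range of $F$, is thick.

Let $\Gamma\subset\mathbb R^{2d}$ be the graph of $F$. Let $W\subset\mathbb C^d\times\mathbb C^d$ be the common zero set of the entire functions that vanish on $\Gamma$. It is stable under complex conjugation. By Cartan's theorem, it is the smallest complex analytic subset containing $\Gamma$. We refer to [8, 9] for this and other standard facts on analytic sets.

**Definition 2 (Folding and branching).** *Let $M$ be the set of $y$ such that $(x,y)\in W$ for at least two values of $x$. Let $B$ be the set of $x$ such that $(x,y)\in W$ for at least two values of $y$. The map $F$ folds if $M$ is thick, and branches if $B$ is thick.*

**Theorem 3.** *Suppose that $F$ folds or branches, and let $L\ge1$.*

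*(i) For every probability law $\theta$ on a finite set, there is a Borel function $\alpha$ on $\mathbb R^d$ such that, for every $t$, the variables $\alpha(Z_t),\dots,\alpha(Z_{t+L})$ are independent with law $\theta$.*

*(ii) Every dense subspace of $L^{L+1}(p)$ contains a function $\alpha\ne0$ such that $\mathbb E\prod_{t\in A}\alpha(Z_t)=0$ for all non-empty $A\subset\{0,\dots,L\}$. In particular $\alpha$ is white to order $L$.*

Part (ii) applies to the kernel expansions used in [2]. The chain is ergodic and $p>0$, so almost every sample path $z_0,z_1,\dots$ is dense in $\mathbb R^d$. For a Gaussian kernel $\kappa$, the functions $\kappa(z_i,\cdot)$ then span a dense subspace of $L^{L+1}(p)$. Hence some finite expansion $\sum_{i\le n}c_i\kappa(z_i,\cdot)$ is exactly white to order $L$ under the law of the process.

**Theorem 4.** *For $d=1$ the following are equivalent.*

*(a) The map $F$ is not affine.*

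*(b) Some functional is white to order $2$.*

*(c) Both conclusions of Theorem 3 hold for every $L$.*

## 3 Complex extension and kernel expressions for mixed moments

### 3.1 Transition densities

Extend the Gaussian density to $\mathbb C^d$ by $\varphi(z)=(2\pi)^{-d/2}e^{-z^Tz/2}$. Extend $p$ by $p(x)=\int p(v)\varphi(x-F(v))\,dv$. Set $q_1(y,x)=\varphi(x-y)$ and
$$q_{k+1}(y,x)=\int_{\mathbb R^d}\varphi(v-y)\,q_k(F(v),x)\,dv=\int_{\mathbb R^d}q_k(y,v)\,\varphi(x-F(v))\,dv. \tag{2}$$
Both expressions expand to the same multiple integral. For real $x$, the function $q_k(F(x),\cdot)$ is the density of $Z_k$ given $Z_0=x$.

Since $|\varphi(z)|=\varphi(\operatorname{Re}z)e^{|\operatorname{Im}z|^2/2}$, induction gives
$$\sup_{v\in\mathbb R^d}|q_k(v,x)|\le e^{|x|^2/2},\qquad \int_{\mathbb R^d}|q_k(y,v)|\,dv\le e^{|y|^2/2}.$$
The functions $p$ and $q_k$ are therefore entire, with
$$|p(x)|\le e^{|x|^2},\qquad |q_k(y,x)|\le e^{|x|^2+|y|^2}. \tag{3}$$

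**Lemma 5.** *(a) The functions $1$ and $q_k(\cdot,x)$, for $k\ge1$ and $x\in\mathbb C^d$, are linearly independent.*

*(b) If $F$ does not fold, the functions $p$ and $q_k(y,\cdot)$, for $k\ge1$ and $y\in\mathbb C^d$, are linearly independent.*

*Proof.* We start with a remark. Suppose that a tempered distribution $h$ satisfies $\varphi*h=\sum_jc_j\varphi(\cdot-z_j)$, a finite sum with distinct $z_j\in\mathbb C^d$. Then the Fourier transform of $h$ is $\sum_jc_je^{-\mathrm i\xi^Tz_j}$. Each term can be isolated by a differential operator with constant coefficients, so each term is tempered. Hence $z_j$ is real whenever $c_j\neq0$, and $h=\sum_jc_j\delta_{z_j}$.

(a) Consider a relation $c_0+\sum_{k\le K}\sum_jc_{kj}q_k(\cdot,x_j)=0$ with distinct $x_j$. By (2) it reads $\varphi*h=-\sum_jc_{1j}\varphi(\cdot-x_j)$, where
$$h=b\circ F,\qquad b=c_0+\sum_{k\ge2}\sum_jc_{kj}q_{k-1}(\cdot,x_j).$$
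The function $h$ is bounded and continuous, so the remark gives $c_{1j}=0$ and $h=0$. The range of $F$ is thick, so $b=0$. This is a relation of the same type with $K-1$ in place of $K$, and we conclude by induction.

(b) Consider a relation $c_0p+\sum_{k\le K}\sum_jc_{kj}q_k(y_j,\cdot)=0$ with distinct $y_j$. The function
$$a=c_0p+\sum_{k\ge2}\sum_jc_{kj}q_{k-1}(y_j,\cdot)$$
is entire and integrable on $\mathbb R^d$. Let $h$ be the image of the measure $a(v)\,dv$ under $F$. By (2), $\varphi*h=-\sum_jc_{1j}\varphi(\cdot-y_j)$, so $h$ has finite support.

Choose a nonzero entire function $e$ that vanishes on this support and on $M$. The open set $O=\{v\in\mathbb R^d:e(F(v))\ne0\}$ is non-empty, and each $v\in O$ is the only preimage of $F(v)$. Thus $\int_Ca=h(F(C))=0$ for every compact $C\subset O$. It follows that $a$ vanishes on $O$, hence everywhere. Then $h=0$ and $c_{1j}=0$, and we apply induction to the relation $a=0$. □

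### 3.2 Mixed moments as functions of kernel mean elements

Fix $L,r\ge1$. A *word* is a sequence $\omega=(i_0,k_1,i_1,\dots,k_m,i_m)$, with $m\ge0$, indices $i_j\in\{1,\dots,r\}$, and lags $k_j\ge1$ of sum at most $L$. Let $N$ be the number of words. For functions $g=(g_1,\dots,g_r)$, define $\Phi(g)\in\mathbb R^N$ by
$$\Phi_\omega(g)=\mathbb E\prod_{j=0}^mg_{i_j}(Z_{k_1+\dots+k_j}).$$
We look for a *regular zero* of $\Phi$, that is, a zero at which the derivative is onto.

Identify a real function $f\in C_c^\infty(\mathbb R^d)$ with the image of the measure $f(x)\,dx$ under $x\mapsto(x,F(x))$. In terms of such measures,
$$\Phi_\omega(\nu)=\int p(x_0)\prod_{j=1}^mq_{k_j}(y_{j-1},x_j)\ \prod_{j=0}^md\nu_{i_j}(x_j,y_j). \tag{4}$$
We use (4) to define $\Phi$ for all compactly supported complex measures $\nu_1,\dots,\nu_r$ on $\mathbb C^{2d}$. A finitely supported measure is called *real* if it is unchanged when its atoms and its weights are both conjugated.

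Consider the Bargmann–Fock features [10] $\psi_\beta(\zeta)=3^{|\beta|/2}\zeta^\beta/\sqrt{\beta!}$, for $\beta\in\mathbb N^{2d}$. The mean element of a measure $\nu$ is $\hat\nu=(\int\psi_\beta\,d\nu)_\beta\in\ell^2$. Let $\mathcal K$ be the closure, in real $\ell^2$, of the mean elements of functions in $C_c^\infty$.

**Lemma 6.** *Formula (4) defines a continuous polynomial map $\Phi:\mathcal K^r\to\mathbb R^N$ of the mean elements. The mean element of every real, finitely supported measure on $W$ belongs to $\mathcal K$.*

*Proof.* Write $\zeta_j=(x_j,y_j)$. The integrand in (4) is entire and real on real arguments. By (3) it is bounded by $\exp\sum_j|\zeta_j|^2$. It is thus square integrable for the probability density proportional to $\exp(-3\sum_j|\zeta_j|^2)$, for which the products $\prod_j\psi_{\beta_j}(\zeta_j)$ are orthonormal. Its Taylor coefficients in these products are therefore real and square summable. By the Cauchy–Schwarz inequality, (4) is a bounded real multilinear form in the mean elements.

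Let $\nu$ be real and finitely supported on $W$, so that $\hat\nu$ is a real sequence. If a real sequence $c\in\ell^2$ is orthogonal to $\mathcal K$, the entire function $\sum_\beta c_\beta\psi_\beta$ vanishes on $\Gamma$, hence on $W$. So $c$ is orthogonal to $\hat\nu$, which proves $\hat\nu\in\mathcal K$. □

**Lemma 7.** *If a continuous polynomial map $\Phi$ from a real Banach space to $\mathbb R^N$ has a regular zero, then so does its restriction to any dense subspace.*

*Proof.* Let $u_0$ be the regular zero. The dense subspace contains an $N$-dimensional space $E$ on which $D\Phi(u_0)$ is invertible. By the implicit function theorem, for each $u$ near $u_0$ there is a small $e\in E$ such that $\Phi(u+e)=0$ and $D\Phi(u+e)$ is invertible on $E$. Take $u$ in the dense subspace. □

## 4 Constructing white functionals

### 4.1 Contrasts between complex states

We distinguish two cases.

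- **Case 1: $F$ folds.** A *contrast at $\eta$* is a nonzero measure $c\,\delta_{(x,\eta)}+c'\delta_{(x',\eta)}$ on $W$, with $x\ne x'$ and $cp(x)+c'p(x')=0$. Its *marginal* is $c\,\delta_x+c'\delta_{x'}$.
- **Case 2: $F$ branches and does not fold.** A *contrast at $\eta$* is a nonzero multiple of a measure $\delta_{(\eta,y)}-\delta_{(\eta,y')}$ on $W$, with $y\ne y'$. Its *marginal* is the same multiple of $\delta_y-\delta_{y'}$.

**Lemma 8.** *Given a thin set $H$ and a finite set $S$ in $\mathbb C^d$, there is a contrast at some $\eta\notin H$ whose marginal charges a point outside $S$.*

*Proof.* In Case 1, it suffices to find $\eta\notin H$ and two distinct points $x,x'\notin S$ with $(x,\eta),(x',\eta)\in W$. For $s\in S$, the set $\{y:(s,y)\in W\}$ is either thin or all of $\mathbb C^d$. If these sets are all thin, take $\eta\in M$ outside them and outside $H$.

Otherwise some $\{s\}\times\mathbb C^d$ lies in an irreducible component $W'$ of $W$. It cannot equal $W'$. Indeed, the union of the other components would then contain all of $\Gamma$ but one point at most, hence all of $\Gamma$ by closedness, contradicting the minimality of $W$. So $\dim W'>d$. For every $\eta$, the fibre $W'\cap\{y=\eta\}$ is non-empty, hence of positive dimension, hence infinite.

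In Case 2, if the sets $\{x:(x,s)\in W\}$ are thin for all $s\in S$, take $\eta\in B$ outside them and outside $H$. Otherwise $\mathbb C^d\times\{s\}\subset W$ for some $s\in S$. The set $\{x\in\mathbb R^d:F(x)\notin S\}$ is open and non-empty, so it contains some $\eta\notin H$. Take $\delta_{(\eta,F(\eta))}-\delta_{(\eta,s)}$. □

### 4.2 A regular zero of the mixed moments

**Proposition 9.** *If $F$ folds or branches, then $\Phi$ has a regular zero in $(C_c^\infty)^r$.*

*Proof.* By Lemmas 6 and 7, it suffices to find a regular zero made of real, finitely supported measures on $W$. Let $\mathcal N$ be the complex span of the contrasts. We first treat Case 1.

*Step 1: every element of $\mathcal N^r$ is a zero.* A *tail* is a word deprived of its first index, $u=(k_1,i_1,\dots,k_m,i_m)$, and its length is $|u|=\sum_jk_j$. For $\nu\in\mathcal N^r$, define entire functions by
$$b_\emptyset=1,\qquad b_{(k,i,u)}(y)=\int q_k(y,x')\,b_u(y')\,d\nu_i(x',y').$$
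Then $\Phi_{(i,u)}(\nu)=\int p(x)b_u(y)\,d\nu_i(x,y)$.

A contrast annihilates every function of the form $p(x)b(y)$. The multilinear form (4) therefore vanishes whenever its first argument lies in $\mathcal N$. So $\Phi(\nu)=0$, and only variations of the first argument contribute to the derivative:
$$D\Phi_{(i,u)}(\nu)[g]=\int_{\mathbb R^d}g_i(x)\,p(x)\,b_u(F(x))\,dx .$$
Since $p>0$ on $\mathbb R^d$ and the range of $F$ is thick, a real $\nu\in\mathcal N^r$ is a regular zero as soon as the functions $b_u$, $|u|\le L$, are linearly independent.

*Step 2: making the $b_u$ independent.* By induction on $n\le L$, we construct $\nu_i=\sum_jw_{ij}$, where $w_{ij}$ is a contrast at a point $\eta_{ij}$, such that

- the marginals of all the $w_{ij}$ are linearly independent;
- the functions $b_u$, $|u|\le n$, are linearly independent.

For $n=0$ take $\nu=0$. Assume both properties hold for some $n<L$, and write $\mathbf b(\eta)=(b_u(\eta))_{|u|\le n}\in\mathbb C^J$. The points $\eta$ for which $\mathbf b(\eta)$ lies in a given proper subspace form a thin set. By Lemma 8 we can thus choose, for each $i$, a sequence of $J$ new contrasts at points whose vectors $\mathbf b(\eta)$ form a basis of $\mathbb C^J$. We also require each new marginal to charge a point not charged before, which preserves the first property.

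Multiply these contrasts by $\epsilon\ne0$ and add them to $\nu_i$. This changes the functions $b_u$, but their values depend polynomially on $\epsilon$. For small $\epsilon$ and each $i$, the recomputed vectors $\mathbf b(\eta_{ij})$ still span $\mathbb C^J$. For the new $\nu$ we have
$$b_{(k,i,u)}=\sum_jb_u(\eta_{ij})\,Q_{kij},\qquad Q_{kij}=\int q_k(\cdot,x)\,dw_{ij}(x,y). \tag{5}$$
By Lemma 5(a) and the independence of the marginals, the functions $1$ and $Q_{kij}$ are linearly independent. A relation $\sum_{|v|\le n+1}c_vb_v=0$ therefore gives $c_\emptyset=0$ and
$$\sum_uc_{(k,i,u)}\,b_u(\eta_{ij})=0\quad\text{for all }k,i,j.$$
Only tails with $|u|\le n$ occur in this sum. The spanning property forces all coefficients to vanish, which completes the induction.

*Step 3: making $\nu$ real.* The conjugate of a contrast is a contrast. So $\nu=\nu'+\mathrm i\nu''$ with $\nu',\nu''\in\mathcal N^r$ real. The independence of the $b_u$ is witnessed by a nonzero determinant $\det(b_u(y_l))_{u,l}$ for suitable points $y_l$. Along $\nu'+s\nu''$ this determinant is a polynomial in $s$. It is nonzero at $s=\mathrm i$, hence at some real $s$. This settles Case 1.

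In Case 2 we delete the last index of each word instead of the first, and set
$$a_\emptyset=p,\qquad a_{(u,i,k)}(x)=\int a_u(x')\,q_k(y',x)\,d\nu_i(x',y').$$
Then $\Phi_{(u,i)}(\nu)=\int a_u(x)\,d\nu_i(x,y)$. A contrast now annihilates every function of $x$ alone, so (4) vanishes whenever its last argument lies in $\mathcal N$. Thus $\Phi(\nu)=0$ and $D\Phi_{(u,i)}(\nu)[g]=\int g_ia_u\,dx$, and it suffices to make the $a_u$ linearly independent. Identity (5) becomes
$$a_{(u,i,k)}=\sum_ja_u(\eta_{ij})\int q_k(y,\cdot)\,dw_{ij}(x,y).$$
Steps 2 and 3 then apply to the $a_u$, with Lemma 5(b) in place of Lemma 5(a). □

### 4.3 From vanishing moments to independence

*Proof of Theorem 3.* For (ii), take $r=1$. By Hölder's inequality, $\Phi$ is a continuous polynomial map on $L^{L+1}(p)$. Proposition 9 and Lemma 7 give a regular zero in the prescribed subspace. It is not $0$, because the quadratic components of $\Phi$ have zero derivative at $0$. Stationarity gives the statement for all $A$.

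For (i), we may assume $\theta=(\theta_0,\dots,\theta_r)$ with $r\ge1$ and all $\theta_i>0$. Each component of $\Phi$ is homogeneous, so the regular zero of Proposition 9 can be rescaled to be as small as we like. Apply the inverse function theorem in an $N$-dimensional affine subspace of $(C_c^\infty)^r$. We obtain a continuous family $g^\tau$, indexed by a closed ball $\mathbb B$ centered at $0\in\mathbb R^N$, such that
$$\Phi(g^\tau)=\tau,\qquad \theta_i+g_i^\tau>0,\qquad \sum_{i=1}^r(\theta_i+g_i^\tau)<1 .$$

Put $s_0^\tau=0$ and $s_i^\tau=\sum_{j=1}^i(\theta_j+g_j^\tau)$. Let $\ell_\tau(x,u)=i$ if $s_{i-1}^\tau(x)\le u<s_i^\tau(x)$ for some $i\in\{1,\dots,r\}$, and $\ell_\tau(x,u)=0$ otherwise. Writing $x^{(1)}$ for the first coordinate of $x$, define
$$\alpha_{n,\tau}(x)=\ell_\tau\big(x,\ nx^{(1)}\bmod1\big),\qquad G_n(\tau)=\Phi\big((\mathbb 1\{\alpha_{n,\tau}=i\}-\theta_i)_{1\le i\le r}\big).$$
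When $n$ exceeds $\sup_{i,\tau}\|\partial_1s_i^\tau\|_\infty$, the sets $\{x:nx^{(1)}-s_i^\tau(x)\in\mathbb Z\}$ have measure zero. Dominated convergence then shows that $G_n$ is continuous.

The vector $(Z_0,\dots,Z_L)$ has a density. By the Riemann–Lebesgue lemma, $(Z_t,\ nZ_t^{(1)}\bmod1)_{0\le t\le L}$ converges in law to $(Z_t,U_t)_{0\le t\le L}$, where the $U_t$ are independent, uniform on $[0,1)$, and independent of $Z$.

If $\tau_n\to\tau$, then $s_i^{\tau_n}\to s_i^\tau$ uniformly, and almost surely no $U_t$ equals a threshold $s_i^\tau(Z_t)$. Hence $(\alpha_{n,\tau_n}(Z_t))_t$ converges in law to $(\ell_\tau(Z_t,U_t))_t$. Given $Z$, these limiting labels are independent and equal $i\ge1$ with probability $\theta_i+g_i^\tau(Z_t)$. So $G_n(\tau_n)\to\Phi(g^\tau)=\tau$. By compactness, $G_n$ converges uniformly to the identity on $\mathbb B$.

For large $n$, the continuous map $\tau\mapsto\tau-G_n(\tau)$ therefore sends $\mathbb B$ into itself. Brouwer's theorem gives a fixed point $\tau$, at which $G_n(\tau)=0$. For $\alpha=\alpha_{n,\tau}$, stationarity yields
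$$\mathbb E\prod_{t\in A}\big(\mathbb 1\{\alpha(Z_t)=i_t\}-\theta_{i_t}\big)=0$$
for every non-empty $A$ within a window of $L+1$ times and all $i_t\in\{1,\dots,r\}$. The functions $1$ and $\mathbb 1\{\cdot=i\}-\theta_i$ form a basis of the functions on $\{0,\dots,r\}$. The labels in the window thus have law $\theta^{\otimes(L+1)}$. □

### 4.4 Scalar systems

**Lemma 10.** *If $d=1$ and $F$ neither folds nor branches, then $F$ is affine.*

*Proof.* The sets $B$ and $M$ are thin in $\mathbb C$, hence countable. In particular $W\ne\mathbb C^2$, so its countably many irreducible components are points or curves. The range of $F$ is uncountable. Some component $W'$ therefore contains points of $\Gamma$ with uncountably many values of $y$, and hence of $x$. The coordinates $x$ and $y$ are then non-constant holomorphic functions on the normalization $\Sigma$ of $W'$, which is a connected Riemann surface.

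Suppose $x$ took the same value at two points of $\Sigma$. By the open mapping theorem it would take every value in some open set at least twice. Since $\Sigma\to W'$ is injective outside a countable set, $B$ would be uncountable. So $x$ is injective on $\Sigma$, and likewise $y$. Thus $W'$ is the graph of an injective holomorphic function $G$ on a domain $\Omega\subset\mathbb C$.

Because $W'$ is closed, $|G|$ tends to infinity at every boundary point of $\Omega$ in $\mathbb C$. Extend $1/G$ by zero outside $\Omega$. The extension is continuous on $\mathbb C$ minus at most one point, and it is holomorphic off its zero set. By Radó's theorem [11], it is holomorphic. Hence $G$ is meromorphic on $\mathbb C$. Being open and injective off its poles, it is injective, and so it is a Möbius transformation.

For real $x\in\Omega\setminus B$ we have $F(x)=G(x)$. So $G$ has real coefficients, and its pole is real or infinite. The continuity of $F$ excludes a real pole. □

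*Proof of Theorem 4.* Lemma 10 and Theorem 3 show that (a) implies (c), and clearly (c) implies (b). Suppose now that $F(x)=ax+c$. Then $0<|a|<1$ and $Z$ is Gaussian. If $\alpha$ has orthonormal Hermite coefficients $\alpha_n$, Mehler's formula [12] gives
$$\operatorname{cov}(\alpha(Z_0),\alpha(Z_2))=\sum_{n\ge1}a^{2n}\alpha_n^2 .$$
This is positive unless $\alpha$ is constant, so (b) fails. □

## 5 Relation to other methods

Engle and Kozicki [5] study linear combinations of a time series that cannot be predicted from its past, which requires a rank deficiency. In the literature on perfect privacy [6, 7], one seeks a randomized function of one variable that is independent of another variable. On finite alphabets a nontrivial one exists exactly when the conditional probability matrix has a kernel, and for a correlated Gaussian pair none exists.

Theorem 3 goes beyond this mechanism. For bounded $\alpha$ we have $\mathbb E[\alpha(Z_1)\mid Z_0]=(\varphi*\alpha)(F(Z_0))$. Since $\varphi*\alpha$ is entire, this is constant only if $\alpha$ is. If $F$ is injective, deconvolution gives the same conclusion for $\mathbb E[\alpha(Z_0)\mid Z_1]$. In system (1), each label thus depends on both neighboring states, although the labels in a window are mutually independent.

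This also separates the two criteria of [2]. The autocorrelation factor can vanish exactly, together with any finite number of its higher-lag versions. The Box–Tiao predictability $\operatorname{var}\mathbb E[\alpha(Z_1)\mid Z_0]/\operatorname{var}\alpha(Z_1)$ is positive for every bounded non-constant $\alpha$.

Riechers and Crutchfield [13] design hidden Markov models whose outputs are uncorrelated but dependent. Here the dynamics is given, only the functional is chosen, and the outputs in a window are independent.

Two ingredients of our proof have classical antecedents. The first is the removal of randomization, which goes back to Dvoretzky, Wald and Wolfowitz [14]. Their theorem handles linear constraints and would provide a *different* function at each time. Using one function at all times makes the constraints polynomial, and Theorem 4 shows that they can then be unsolvable. Our rounding by fast oscillations and a fixed point is of the kind used for relaxed controls [15]. The second is the use of analytic ideals to obtain exact statistical identities, which recalls Linnik's construction of similar tests [16]. To our knowledge, the complex contrasts, the transversality argument of Proposition 9 and the resulting characterization of linearity are new.

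## 6 Examples and remaining systems

### 6.1 A population dynamics model

If $F$ agrees with an entire map $G$ on a non-empty open subset of $\mathbb R^d$, then $W$ contains the whole complex graph of $G$. So $F$ branches whenever it agrees with two different entire maps on two open sets. Under our standing assumptions, this covers all non-affine piecewise linear systems, including those given by ReLU networks.

It also covers a variant of the Lotka–Volterra model of [2], whose drift has the form $G_i(x)=x_i(c_i-l_i(x))$ with $c_i>1$ and $l_i$ linear. In place of the resetting rule used there, let $F$ be $G$ clipped coordinatewise to $[0,1]$. Then $F$ is bounded, so a stationary law exists. Near the origin, $F$ equals the local diffeomorphism $G$ on the positive orthant and vanishes on the negative orthant. Theorem 3 therefore applies at every positive noise level.

### 6.2 Systems that neither fold nor branch

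For $d\ge2$ there are nonlinear maps that neither fold nor branch, such as $F(x_1,x_2)=(x_1/2,\ x_2/2+\sin x_1)$. Autocorrelations can often still be cancelled.

**Proposition 11.** *If $F$ extends to an entire map and $p$ is not Gaussian, then for every $L$ some function in $C_c^\infty$ is white to order $L$.*

*Proof.* If $p$ had no complex zero, it would equal $e^Q$ with $Q$ entire and $\operatorname{Re}Q(z)\le|z|^2$, by (3). The Borel–Carathéodory inequality would make $Q$ a polynomial of degree at most two, and $p$ would be Gaussian. So $p(\xi)=0$ for some non-real $\xi$.

The real measure $\delta_{(\xi,F(\xi))}+\delta_{(\bar\xi,F(\bar\xi))}$ is supported on $W$ and annihilates every function $p(x)b(y)$. Take $r=1$ and keep only the words with $m\le1$. The functions $b_u$ of Step 1 are then $1$ and $q_k(\cdot,\xi)+q_k(\cdot,\bar\xi)$, which are independent by Lemma 5(a). The measure is thus a regular zero of these components, and Lemmas 6 and 7 apply. □

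This covers the example above. If its stationary law were Gaussian, $F(Z_0)$ would be Gaussian too, whereas the regression of its second coordinate on its first is not affine.

For affine systems there is an exact criterion.

**Theorem 12.** *Let $F$ be affine and $R_k=\operatorname{cov}(Z_0,Z_k)$. A functional white to order $L$ exists if and only if none of $R_1,\dots,R_L$ is symmetric positive definite. It can then be chosen polynomial.*

*Proof.* The process is Gaussian. After an affine change of coordinates, which does not affect the criterion, $Z_t$ is standard Gaussian and $R_k=R^k$ with $R$ invertible. If some $R_k$ is symmetric positive definite, diagonalize it orthogonally. Mehler's formula then shows that every non-constant functional has positive autocovariance at lag $k$.

Conversely, assume that no $R_k$ with $k\le L$ is symmetric positive definite. If $R^k$ is symmetric, then $R^{2k}$ is symmetric positive definite, so $k>L/2$. There is at most one such $k\le L$, because the difference of two of them would be another, smaller than $L/2$. If there is one, $R^k$ has a negative eigenvalue, so $\bar u^TR^ku<0$ on a non-empty open set of $u\in\mathbb C^d$. For the other $k$, the number $\bar u^TR^ku$ is non-real for almost every $u$. We can thus fix $u$ such that $w_k=\bar u^TR^ku\notin[0,\infty)$ for all $k\le L$.

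Choose $m_k\ge1$ with $\operatorname{Re}w_k^{m_k}\le0$. For any $n_0\ge1$, the polynomial
$$X^{n_0}\prod_{k=1}^L\big(X^{2m_k}-2\operatorname{Re}(w_k^{m_k})X^{m_k}+|w_k|^{2m_k}\big)=\sum_{n\ge n_0}c_nX^n$$
has nonnegative coefficients and vanishes at every $w_k$.

Define polynomials $h_n$ by $e^{su^Tz-s^2u^Tu/2}=\sum_nh_n(z)s^n/n!$. Comparing generating functions gives $\mathbb E[\overline{h_n(Z_0)}h_n(Z_k)]=n!\,w_k^n$. It also shows that the real and imaginary parts of $h_n$ are uncorrelated, at all lags, with those of $h_{n'}$ for $n'\ne n$. The autocovariances of $\operatorname{Re}h_n$ and $\operatorname{Im}h_n$ at lag $k$ add up to $n!\operatorname{Re}w_k^n$. Since $\sum_nc_nw_k^n=0$, the origin of $\mathbb R^L$ lies in the convex hull of the autocovariance vectors of finitely many nonzero functions among $\operatorname{Re}h_n$ and $\operatorname{Im}h_n$, $n\ge n_0$.

Take $L+1$ such families, with disjoint ranges of $n$. The colorful Carathéodory theorem [17] states that if each of $L+1$ subsets of $\mathbb R^L$ has the origin in its convex hull, then so does some selection of one point from each. Let $f_j$ be the selected functions and $\mu_j$ the convex weights. Then $\sum_j\sqrt{\mu_j}f_j$ is white to order $L$. □

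In particular, an affine system has white functionals of every order exactly when none of the subsampled chains $(Z_{kt})_t$ is reversible.

### 6.3 Discussion

Theorem 3 provides scores for which any detector based on $L+1$ consecutive values has exactly its nominal i.i.d. false alarm rate. It is an existence theorem. It gives no bound on the complexity of the functional, and it makes no claim about power against a given anomaly.

Two questions remain open. The functional depends on $L$, and we do not know whether a single one can serve for all $L$ in a system such as (1). For $d\ge2$, maps that neither fold nor branch are only partly classified by Proposition 11 and Theorem 12, which concern correlations rather than independence.
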